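\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}^{\gamma}_{a}}
\newcommand{\bn}{{\boldsymbol{\nu}}}
\newcommand{\err}{\operatorname{err}}

\title{The Exact State Size of Recurrent Neural Networks\\ for H\"older Functions with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the state of a recurrent neural network (RNN) must be to approximate, at all time steps, a past-dependent H\"older function with infinite memory. Suppose that the target has smoothness $\gamma$ and that the influence of the $\nu$-th most recent token decays like $\nu^{-1-a}$. With a state of size $m$, the optimal uniform error has exact order $m^{-a\gamma}$ below the threshold $\gamma=1+1/(2a)$, order $m^{-a-1/2}\log m$ at the threshold, and order $m^{-a-1/2}$ above it. The order is the same for $m$ real numbers updated by arbitrary continuous maps, for $m$ bits, and for one-layer ReLU RNNs whose recurrent matrix has rank $m$. Sliding windows, linear recurrences and untrained reservoirs cannot improve on the exponent $a$, whatever the smoothness and the readout. Thus, for every $a>0$, sufficiently smooth targets are approximated within $\varepsilon$ by a state of size $O(\varepsilon^{-2})$, while a window needs of order $\varepsilon^{-1/a}$ tokens. The same exponents govern the best excess risk of finite-precision predictors in regression with dependent inputs.
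\end{abstract}

\section{Introduction}

A recurrent neural network reads a sequence one token at a time and keeps only a state of fixed size. Its accuracy is therefore limited by two resources. One is the number of neurons that compute the updates and the outputs. This resource is shared with feedforward neural networks (FNNs), for which it is well understood \cite{yarotsky,lu}. The other is the size of the state, which is particular to recurrent models and decides how much of a long past they can use.

Jiao, Wang and Yan \cite{jwy} studied the first resource for sequences of a fixed length $N$. They showed that ReLU RNNs and FNNs simulate each other, obtained nearly optimal rates for the simultaneous approximation of past-dependent H\"older functions, and applied these rates to regression on sliding windows. Their constants grow with $N$, and they point out that their estimates deteriorate for long sequences. Since their construction passes through an FNN that sees every token, it cannot tell whether a recurrence has any advantage over storing the recent past.

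For targets with infinite but fading memory, universality has been known since Boyd and Chua \cite{boyd}; see also \cite{grigoryeva}. Pan, Hutter and B\"olcskei \cite{pan} proved that RNNs approximate Lipschitz fading-memory systems with optimal description length, which concerns the weights rather than the state. Li, Han, E and Li \cite{li} identified a curse of memory for linear RNNs, and Wang, Li and Li \cite{wang} extended it to nonlinear RNNs under a stability requirement. Song \cite{song} determined the linear state dimension needed for an algebraically decaying linear kernel. For nonlinear recurrences of finite precision, communication complexity gives lower bounds on particular retrieval tasks \cite{bhattamishra,wen}. The recent rates in \cite{abadie,huang} address a different question, in which the input is given once and time is spent on computation. To our knowledge, the optimal state size has not been determined for smooth nonlinear targets with long memory.

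In this paper we determine it, up to constant factors, for every smoothness and every polynomial rate of forgetting.

\subsection{Contributions}

We answer the following two questions.
\begin{enumerate}
\item[Q1.] \textit{How large a state is needed to approximate a past-dependent H\"older function on sequences of unbounded length?}
\item[Q2.] \textit{Does a trained nonlinear recurrence use its state better than a sliding window, a linear recurrence or a fixed reservoir?}
\end{enumerate}

Precise statements are given in Section \ref{sec:results}. In outline, they are as follows.
\begin{itemize}
\item The optimal error with a state of size $m$ is of order $m^{-\min\{a\gamma,\,a+1/2\}}$, with an additional factor $\log m$ exactly when the two exponents agree. The lower bound covers all continuous recurrences, with no condition on precision, weights or depth. The upper bound is attained by a one-layer ReLU RNN, and also by a machine with $m$ bits.

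\item Linear recurrences, and recurrences chosen independently of the target, have exponent $a$ for every $\gamma>1$. Hence smoothness reduces the state size only if the recurrence is both nonlinear and adapted to the target.

\item In regression with an arbitrary input law, the best excess risk with $m$ bits of state has exponent $\min\{2a\gamma,2a+1\}$. For a window of $m$ tokens the exponent is $2a$ whenever $\gamma>1$.
\end{itemize}

The upper bound rests on one observation. An old block of tokens need only be remembered in the directions of the gradients of the target, and smoothness makes the set of these gradients small. We repeatedly replace blocks of the past by surrogates that have short codes and are nearly indistinguishable from the originals in all these directions.

\subsection{Organization}

Section \ref{sec:results} defines the models and states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the two halves of Theorem \ref{thm:main}. Section \ref{sec:other} proves Theorems \ref{thm:restricted} and \ref{thm:risk}, and Section \ref{sec:conclusion} concludes. The lemmas are proved in Appendix \ref{sec:appendix}.

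\section{Summary of Results}\label{sec:results}

We fix $a>0$ and $\gamma=r+\omega$, where $r\in\mathbb{N}_0$ and $\omega\in(0,1]$, and we put $\beta=\gamma-1$. The constants $c,C$ and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$ and $\gamma$. We write $\sigma(x)=\max\{x,0\}$. The letter $\xi$ denotes a standard Gaussian vector of the appropriate dimension.

\subsection{Recurrent neural networks and their state}

An input is a sequence $X=(x[1],x[2],\ldots)$ of tokens in $[-1,1]$.

\begin{definition}[Recurrent system]
A recurrent system $\cN$ consists of a state space, an initial state $s[0]$, updates $F_t$ and real-valued readouts $G_t$. It computes
\[
s[t]=F_t(s[t-1],x[t]),\qquad \cN(X)[t]=G_t(s[t-1],x[t]),\qquad t\geq1.
\]
\end{definition}

We consider five classes of such systems.
\begin{itemize}
\item $\mathsf{Cont}(m)$: the state space is $\R^m$, the updates are continuous, and the readouts are arbitrary.
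\item $\mathsf{Bit}(m)$: there are at most $2^m$ states, and the updates and readouts are arbitrary Borel maps.
\item $\mathsf{Lin}(m)$: the systems in $\mathsf{Cont}(m)$ with affine updates $F_t(s,x)=A_ts+B_tx+c_t$.
\item $\mathsf{Win}(m)$: the systems in $\mathsf{Lin}(m)$ whose state is the list of the last $m$ tokens, with Borel readouts.
\item $\mathsf{ReLU}(m)$: the one-layer networks of any width
\[
h[t]=\sigma(Ah[t-1]+Bx[t]+c),\qquad h[0]=0,\qquad \cN(X)[t]=Qh[t],
\]
with $\operatorname{rank}A\leq m$.
\end{itemize}
The last class consists of the depth-one networks of \cite{jwy} with a rank constraint, as in the low-rank models of \cite{mastrogiuseppe}. Only $Ah[t]$ is passed to the next time step, so $\mathsf{ReLU}(m)\subseteq\mathsf{Cont}(m)$. For the same reason, a network of \cite{jwy} with width $W$, depth $L$ and recurrent matrices $A_1,\ldots,A_L$ belongs to $\mathsf{Cont}(m)$ with $m=\sum_l\operatorname{rank}A_l\leq WL$. LSTMs, GRUs and stacked state-space models also belong to $\mathsf{Cont}(m)$, where $m$ is their total state dimension.

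\subsection{Approximation of functions with long memory}

The history at time $t$ is
\[
z[t]=(x[t],x[t-1],\ldots,x[1],0,0,\ldots)\in\Omega:=[-1,1]^{\mathbb{N}}.
\]
We call the index $\nu$ of a coordinate of $z\in\Omega$ its lag, and we set
\[
w_\nu=\nu^{-1-a},\qquad \|z\|_w=\sum_{\nu\geq1}w_\nu|z_\nu|.
\]
For a tuple of lags $\bn=(\nu_1,\ldots,\nu_q)$ we write $|\bn|=q$, $\partial_\bn=\partial_{\nu_1}\cdots\partial_{\nu_q}$ and $w_\bn=w_{\nu_1}\cdots w_{\nu_q}$.

\begin{definition}[H\"older class with long memory]
The class $\cH$ consists of the $\|\cdot\|_w$-continuous functions $f:\Omega\to\R$ with the following property. For every $M$, the function $f_M(z)=f(z_1,\ldots,z_M,0,\ldots)$ is $C^r$ on $[-1,1]^M$, and
\begin{equation}\label{eq:holder}
\begin{aligned}
|\partial_\bn f_M(z)|&\leq w_\bn &&\text{for }|\bn|\leq r,\\
|\partial_\bn f_M(z)-\partial_\bn f_M(z')|&\leq w_\bn\|z-z'\|_w^\omega &&\text{for }|\bn|=r.
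\end{aligned}
\end{equation}
\end{definition}

For $f\in\cH$, the functions $f^{(t)}(x[1],\ldots,x[t])=f(z[t])$ form a past-dependent H\"older sequence in the sense of \cite{jwy}, with norms bounded independently of $t$. Up to a constant factor, the class contains every $\gamma$-smooth function of finitely many linear filters with kernels bounded by $w_\nu$. It likewise contains every Volterra series of finite order with kernels bounded by $w_\bn$. By \eqref{eq:holder} and continuity,
\begin{equation}\label{eq:modulus}
|f(z)-f(z')|\leq\|z-z'\|_w^{\min\{\gamma,1\}},\qquad z,z'\in\Omega.
\end{equation}

For a system $\cN$ and a class of systems $\mathsf M$, define
\[
\err(f,\cN)=\sup_{t\geq1}\sup_X|\cN(X)[t]-f(z[t])|,\qquad
\mathcal E(\mathsf M)=\sup_{f\in\cH}\inf_{\cN\in\mathsf M}\err(f,\cN).
\]
Our main result is the following. It is proved in Sections \ref{sec:upper} and \ref{sec:lower}.

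\begin{theorem}\label{thm:main}
For all $a,\gamma>0$ and $m\geq2$,
\[
\mathcal E(\mathsf{Cont}(m))\asymp\mathcal E(\mathsf{ReLU}(m))\asymp\mathcal E(\mathsf{Bit}(m))\asymp R(m):=
\begin{cases}
m^{-a\gamma},&\gamma<1+\frac1{2a},\\[2pt]
m^{-a-1/2}\log m,&\gamma=1+\frac1{2a},\\[2pt]
m^{-a-1/2},&\gamma>1+\frac1{2a}.
\end{cases}
\]
\end{theorem}

Below the threshold, accuracy $\varepsilon$ requires a state of size $\varepsilon^{-1/(a\gamma)}$, so that $1/a$ plays the role of a dimension. Above it, the size is $\varepsilon^{-2/(2a+1)}$, and this exponent is less than $2$ for every $a$. A real coordinate of unlimited precision is worth only a constant number of bits. The lower bounds use only times $t\leq Cm$, so the theorem also holds on every finite horizon $N\geq Cm$.

The restriction to scalar tokens only simplifies notation. If tokens have a fixed dimension $d_x$, reading their coordinates one after another changes the weights by bounded factors. The upper bounds then follow by composing $d_x$ updates before applying Lemma \ref{lem:relu}. The lower bounds follow by using one coordinate.

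Three limits of the theorem should be noted. First, it bounds the state and not the width. No description of polynomial length is possible for the whole class: the functions \eqref{eq:table} below, with arbitrary sign matrices $H$, require $\exp(c\varepsilon^{-1/(a\gamma)})$ bits. Second, we do not claim that our networks are stable under perturbation of the weights uniformly in $m$, which is the hypothesis of the inverse theorem in \cite{wang}. Third, it matters that the influence of the distant past is spread over many tokens. With the norm $\sup_\nu\nu^{-a}|z_\nu|$, of the kind used in \cite{boyd,pan}, the class would contain the delays $\nu^{-a}z_\nu$, and Lemma \ref{lem:collision} would give an error $\gtrsim m^{-a}$ for every $\gamma$.

\subsection{Linear and untrained recurrences}

By \eqref{eq:modulus}, a window of $m$ tokens has error $O(m^{-a\min\{\gamma,1\}})$. Theorem \ref{thm:main} shows that this is optimal when $\gamma\leq1$. The next result identifies two properties that any polynomial improvement must have when $\gamma>1$.

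\begin{theorem}\label{thm:restricted}
Let $\gamma>1$ and $m\geq2$.
\begin{enumerate}[label=(\roman*)]
\item We have $m^{-a}(\log m)^{-a\beta}\lesssim\mathcal E(\mathsf{Lin}(m))\lesssim m^{-a}$.
\item Fix the initial state and the updates of any system in $\mathsf{Cont}(m)$ or $\mathsf{Bit}(m)$, and let $\mathsf M$ be the class obtained by varying the readouts. Then $\mathcal E(\mathsf M)\gtrsim m^{-a}$. In particular, $\mathcal E(\mathsf{Win}(m))\asymp m^{-a}$.
\end{enumerate}
\end{theorem}

For example, take $a=1/10$ and $\gamma>6$. A window or a reservoir needs a state of size at least of order $\varepsilon^{-10}$, as does a linear recurrence up to logarithms. A trained nonlinear recurrence needs only order $\varepsilon^{-5/3}$. Thus, for long memory, an RNN is polynomially more economical in state than any FNN applied to a window.

\subsection{Regression with dependent data}

Consider the model $Y[t]=f(z[t])+\epsilon[t]$, where $X$ has an arbitrary law $\Pi$ and the noise is centered, square integrable and independent of $X$. The excess risk of $\cN$ at time $t$ is $\E_\Pi|\cN(X)[t]-f(z[t])|^2$. We study
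\[
\operatorname{Risk}(\mathsf M)=\sup_{\Pi}\sup_{f\in\cH}\inf_{\cN\in\mathsf M}\sup_{t\geq1}\E_\Pi|\cN(X)[t]-f(z[t])|^2 .
\]
Here $\cN$ may depend on both $\Pi$ and $f$, so this is the risk that remains with unlimited training data.

\begin{theorem}\label{thm:risk}
For all $a,\gamma>0$ and $m\geq2$,
\[
m^{-\min\{2a\gamma,\,2a+1\}}\lesssim\operatorname{Risk}(\mathsf{Bit}(m))\lesssim R(m)^2.
\]
If $\gamma>1$, then $\operatorname{Risk}(\mathsf{Win}(m))\asymp m^{-2a}$.
\end{theorem}

The two bounds on $\operatorname{Risk}(\mathsf{Bit}(m))$ agree except at the threshold, where a factor $(\log m)^2$ remains. So the advantage of recurrence over windows persists in mean square.

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{sec:upper}

We assume $\gamma>1$ until the last step of this section. Put
\[
\eta(k)=k^{-1/2}\sum_{j=0}^{\lfloor\log_2k\rfloor}2^{j(1/2-a\beta)}.
\]
Then $R(m)\asymp m^{-a}\eta(m)$ and $\eta(k)\gtrsim k^{-1/2}+k^{-a\beta}$, and $\sqrt k\,\eta(k)$ is nondecreasing.

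Fix $f\in\cH$ and $M\in\mathbb N$, and regard $g=f_M$ as a function on $\Omega$ that ignores lags beyond $M$. No constant below depends on $f$ or $M$. For $v\in\R^b$ and $i\in\mathbb N$, define the seminorm
\[
|v|_i=w_i^{-1}\sup_{z\in\Omega}\Big|\sum_{l=1}^bv_l\,\partial_{i+l-1}g(z)\Big|.
\]
If $z,z'\in\Omega$ differ only at the lags $i,\ldots,i+b-1$, and their difference there is $v$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
|g(z)-g(z')|\leq w_i|v|_i.
\end{equation}

The first lemma shows that the gradients of $g$ lie near a set of small Gaussian width. Complexity of the gradient set was used for other purposes by Chatterjee and Dembo \cite{chatterjee} and Eldan \cite{eldan}. The proof, in Appendix \ref{app:gradient}, chains local Taylor polynomials in the manner of \cite{kolmogorov}.

\begin{lemma}\label{lem:gradient}
For all $i,b,k\in\mathbb N$ there is a seminorm $\bar p_i$ on $\R^b$ such that
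\[
\E\,\bar p_i(\xi)\leq C\sqrt{bk}\,\eta(k),\qquad |v|_i\leq\bar p_i(v)+Ck^{-a\beta}\|v\|_1\quad(v\in\R^b).
\]
\end{lemma}

A \emph{real code of size $k$} is a pair of continuous maps $E:[-1,1]^b\to\R^k$ and $D:\R^k\to[-1,1]^b$. A \emph{binary code of size $k$} is a pair of Borel maps with $\{0,1\}^k$ in place of $\R^k$. The decoder takes values in the cube, which allows a decoded block to be encoded again.

The next lemma gives one code that serves many seminorms. Its real part follows the width estimates of Kashin \cite{kashin} and of Pajor and Tomczak-Jaegermann \cite{pajor}, with a lifting adapted from Carl and Pajor \cite{carl}. Its binary part uses the volume argument behind the dual Sudakov inequality \cite[Chapter 3]{ledoux}. The proof is in Appendix \ref{app:code}.

\begin{lemma}\label{lem:code}
There are absolute constants $c_0\in(0,1/2]$ and $C_0$ with the following property. Let $p_1,\ldots,p_M$ be seminorms on $\R^b$, and let $\pi_i=\mathbb P(p_i(\xi)>1)$. Suppose that $\pi_i\leq1/2$ for all $i$ and $\sum_i\pi_i\leq c_0k$. Then there are a real code of size $k$ and a binary code of size $3k$, each of which satisfies
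\[
\max_ip_i(x-DEx)\leq C_0\sqrt{b/k},\qquad x\in[-1,1]^b.
\]
\end{lemma}

\begin{proposition}\label{prop:block}
For all $b,k\in\mathbb N$ there are a real code of size $k$ and a binary code of size $3k$ such that
\begin{equation}\label{eq:block}
|x-DEx|_i\lesssim b\,\eta(k)\sqrt{\log(2+i/k)},\qquad x\in[-1,1]^b,\ i\in\mathbb N.
\end{equation}
For each $\kappa\in\mathbb N$, there is also a binary code of size $\kappa b+3k$ for which the right side of \eqref{eq:block} is multiplied by $2^{-\kappa}$.
\end{proposition}

\begin{proof}
Only $i\leq M$ matters, since $|\cdot|_i=0$ otherwise. Let $\Gamma=C\sqrt{bk}\,\eta(k)$ be the bound in Lemma \ref{lem:gradient}. A seminorm with Gaussian mean at most $\Gamma$ has Euclidean Lipschitz constant at most $\sqrt{\pi/2}\,\Gamma$. Gaussian concentration therefore gives $\mathbb P(\bar p_i(\xi)>(1+\lambda)\Gamma)\leq e^{-\lambda^2/\pi}$ for $\lambda\geq0$. Set
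\[
p_i=\frac{\bar p_i}{C_1\Gamma\sqrt{\log(2+i/k)}}.
\]
For a large absolute constant $C_1$ we obtain $\pi_i\leq c_0(2+i/k)^{-2}$, and hence $\sum_i\pi_i\leq c_0k$. Lemma \ref{lem:code} now bounds $\bar p_i(x-DEx)$ by a multiple of the right side of \eqref{eq:block}. The remaining term in Lemma \ref{lem:gradient} is at most $2Cbk^{-a\beta}\lesssim b\,\eta(k)$.

For the last claim, divide the cube into $2^{\kappa b}$ equal subcubes. Record the subcube that contains $x$, and apply the rescaled binary code inside it.
\end{proof}

The last ingredient turns a continuous system into a ReLU network. It is proved in Appendix \ref{app:relu}.

\begin{lemma}\label{lem:relu}
Let $\cN\in\mathsf{Cont}(m)$ have $s[0]=0$ and continuous readouts, and let the sequence $(F_t,G_t)$ be eventually periodic. Suppose that, for some $N$, the result of any $N$ consecutive updates does not depend on the point of $\R^m$ from which they start. Then, for each $\varepsilon>0$, some network in $\mathsf{ReLU}(m+1)$ is within $\varepsilon$ of $\cN$ on all inputs and at all times.
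\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $n\geq2$ be a power of two. We construct a real system and a binary system, each with state size $O(n)$ and error $O(R(n))$. This suffices, because we may take $n\asymp m$ for large $m$ and the zero output for bounded $m$.

Let $M$ be the least power of two with $M\geq n^{1+1/(2a)}$. By \eqref{eq:modulus},
\begin{equation}\label{eq:trunc}
\sup_\Omega|f-g|\leq M^{-a}/a\lesssim n^{-a}\eta(n).
\end{equation}

$\bullet$ Step 1: the codes. For each $b\in\{1,2,4,\ldots,M\}$ we choose a code $(E_b,D_b)$ on $[-1,1]^b$.
\begin{itemize}
\item[--] If $b=2^jn$ with $j\geq0$, use Proposition \ref{prop:block} with $k=\lceil n/(1+j)^2\rceil$.
\item[--] If $b=2^{-j}n$ with $j\geq1$, the real system uses the exact code of size $b$, in which $E_b$ is the inclusion and $D_b$ is clipping. The binary system uses the last part of Proposition \ref{prop:block} with $k=b$ and $\kappa=\lceil2^{j/2}\rceil$.
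\end{itemize}
There are $O(\log n)$ lengths. In both systems, the sizes of the codes sum to $O(n)$.

$\bullet$ Step 2: the surrogate past. A dyadic interval is a set $I=\{(\mu-1)b+1,\ldots,\mu b\}$, where $\mu\in\mathbb N$ and $b$ is a power of two. Its recoding time is
\[
\tau(I)=\max I+b-1.
\]
Its parent $I^+$, the dyadic interval of length $2b$ that contains it, satisfies
\begin{equation}\label{eq:parent}
\tau(I)+b\leq\tau(I^+)\leq\tau(I)+2b.
\end{equation}
Start from the true input sequence. At time $\tau(I)$, for each $I$ of length $b\leq M$, let $c_I$ be the image under $E_b$ of the current entries in $I$, listed newest first. Replace these entries by $D_bc_I$. Intervals recoded at the same time are disjoint by \eqref{eq:parent}, so this is well defined. Let $\tilde z[t]$ be the history at time $t$ of the sequence obtained after all recodings with $\tau(I)\leq t$. Our system will output $g(\tilde z[t])$.

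$\bullet$ Step 3: the error. Fix $t$. We pass from $z[t]$ to $\tilde z[t]$ by performing the recodings one at a time in chronological order. Every intermediate history lies in $\Omega$. A recoded interval $I$ of length $b$ occupies the lags $i,\ldots,i+b-1$, where $i=t-\max I+1\geq b$. For fixed $b$, each range $\mu b\leq i<(\mu+1)b$ contains at most one such value. By \eqref{eq:mvt}, if the code of length $b$ satisfies \eqref{eq:block}, the total change of $g$ caused by that length is at most
\[
C\sum_{\mu\geq1}(\mu b)^{-1-a}\,b\,\eta(k)\sqrt{\log(2+(\mu+1)b/k)}\lesssim b^{-a}\eta(k)\sqrt{\log(2+b/k)}.
\]
For $b=2^jn$ we have $\eta(k)\leq\sqrt{n/k}\,\eta(n)\leq(1+j)\eta(n)$ and $\log(2+b/k)\lesssim1+j$. For $b=2^{-j}n$, the real code causes no change. The binary code has the extra factor $2^{-\kappa}$, and $\eta(b)\leq2^{j/2}\eta(n)$. Summing over all lengths gives
\[
|g(z[t])-g(\tilde z[t])|\lesssim n^{-a}\eta(n)\Big(\sum_{j\geq0}2^{-ja}(1+j)^{3/2}+\sum_{j\geq1}2^{j(a+1/2)-2^{j/2}}\Big)\lesssim R(n).
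\]
Together with \eqref{eq:trunc}, this is the required error.

$\bullet$ Step 4: the state. Keep two registers for each length $b\leq M$, one for odd $\mu$ and one for even $\mu$, all initially zero. The code $c_I$ is written to its register at time $\tau(I)$ and is overwritten at time $\tau(I)+2b$. By \eqref{eq:parent}, it is part of $s[t]$ whenever
\begin{equation}\label{eq:active}
\tau(I)\leq t<\tau(I^+).
\end{equation}
During these times no other recoding changes $I$, so the entries in $I$ equal $D_bc_I$.

For $I=\{t\}$ we have $c_I=E_1(x[t])$. For a longer interval with newer half $I'$ and older half $I''$,
\[
c_I=E_b(D_{b/2}c_{I'},D_{b/2}c_{I''}),
\]
and both $c_{I'}$ and $c_{I''}$ are part of $s[\tau(I)-1]$. Hence $s[t]$ is a function of $s[t-1]$ and $x[t]$.

Next, let $t'\geq1$ satisfy $t-M<t'\leq t$. Along the chain of dyadic intervals containing $t'$, the recoding times increase. They start at $t'\leq t$ and exceed $t$ at length $2M$. So $t'$ lies in an interval of length at most $M$ that satisfies \eqref{eq:active}. It follows that $g(\tilde z[t])$ is a function of $s[t]$, and therefore of $s[t-1]$ and $x[t]$.

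For $t\geq2M$, these updates and readouts depend only on $t$ modulo $2M$. The binary system has $O(n)$ bits, and a counter with $O(\log n)$ further bits makes it time-invariant. In the real system all the maps are continuous. Each register of length $b$ is overwritten during any $3b$ consecutive steps, using only the token or the registers of length $b/2$. By induction on $b$, the state after $6M$ steps does not depend on the starting state. Lemma \ref{lem:relu} gives the bound for $\mathsf{ReLU}(m)$, and hence for $\mathsf{Cont}(m)$.

$\bullet$ Step 5: the case $\gamma\leq1$. A window of $n$ tokens with readout $f_n$ has error $O(n^{-a\gamma})$ by \eqref{eq:modulus}, and Lemma \ref{lem:relu} applies to it. In the binary system, keep for each lag $\nu\leq n$ the first $\lceil(1+a)\log_2(n/\nu)\rceil$ binary digits of $(1+z_\nu)/2$. This number is nonincreasing in $\nu$, so the digits can be updated. There are $O(n)$ digits in total, because $\sum_{\nu\leq n}\log(n/\nu)\leq n$. They determine the history within $O(n^{-a})$ in $\|\cdot\|_w$, and \eqref{eq:modulus} completes the proof.
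\end{proof}

\section{Proof of the Lower Bound in Theorem \ref{thm:main}}\label{sec:lower}

We find two distant prefixes that lead to the same state, and then a common continuation on which the target separates them. We shall often use the following consequence of Hoeffding's inequality:
\begin{equation}\label{eq:hamming}
\text{a Hamming ball of radius $n/4$ in $\{\pm1\}^n$ has at most $2^ne^{-n/8}$ points.}
\end{equation}
The first lemma uses the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{devore}. It is proved in Appendix \ref{app:collision}.

\begin{lemma}\label{lem:collision}
Let $n\geq8m$, and let $\cN$ belong to $\mathsf{Cont}(m)$ or $\mathsf{Bit}(m)$. Then two prefixes $u,u'\in[-1,1]^n$ with $\|u-u'\|_1\geq n/2$ lead to the same state $s[n]$.
\end{lemma}

We next build targets in which recent tokens select a question about older ones. For a power of two $d$, put $\Lambda_d=\{16d+1,\ldots,32d\}$ and $\delta_d=d^{-a}$. These sets of lags are disjoint. By \eqref{eq:hamming}, a greedy choice gives $4^d\leq e^{2d}$ words $c_{d,j}\in\{\pm1\}^{\Lambda_d}$ with pairwise Hamming distances greater than $4d$. Fix a smooth $\psi:\R\to[0,1]$ that vanishes on $(-\infty,7/8]$ and has $\psi(1)=1$. Define
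\[
\chi_{d,j}(z)=\psi\big(\langle c_{d,j},z_{\Lambda_d}\rangle/(16d)\big),\qquad 1\leq j\leq4^d.
\]
For $j\neq j'$ we have $\|c_{d,j}+c_{d,j'}\|_1<24d$. So at any $z\in\Omega$, at most one of the arguments of $\psi$ is $3/4$ or more. Consequently, for fixed $d$, at most one $\chi_{d,j}$ is nonzero near any given point. Moreover, $\chi_{d,j}(z)=1$ if $z_{\Lambda_d}=c_{d,j}$. Since $1/d\asymp w_\nu/\delta_d$ on $\Lambda_d$,
\begin{equation}\label{eq:bump}
|\partial_\bn\chi_{d,j}|\lesssim w_\bn\,\delta_d^{-|\bn|},\qquad|\bn|\leq r+1.
\end{equation}
These functions yield the following lemma, proved in Appendix \ref{app:query}.

\begin{lemma}\label{lem:query}
Let $n$ be a power of two, and let $\mathcal D$ be a set of powers of two in $[1,n]$. Suppose that $\gamma>1$ or $|\mathcal D|=1$. For $d\in\mathcal D$, let $S_d\subseteq\{\pm1\}^n$ satisfy $1\leq|S_d|\leq4^d$. Then there is $f\in\cH$ such that, whenever two prefixes $u,u'\in[-1,1]^n$ lead a system $\cN$ to the same state,
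\[
\err(f,\cN)\gtrsim n^{-1-a}\sum_{d\in\mathcal D}d^{-a\beta}\max_{\rho\in S_d}\langle\rho,u-u'\rangle.
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $n$ be the power of two in $[8m,16m)$. In each case below the target does not depend on the system. Given $\cN$, let $v=u-u'$ come from Lemma \ref{lem:collision}. Then $\|v\|_1\geq n/2$ and $\|v\|_2\geq\sqrt n/2$.

$\bullet$ Case 1: $\gamma<1+1/(2a)$. Apply Lemma \ref{lem:query} with $\mathcal D=\{n\}$ and $S_n=\{\pm1\}^n$. The error is at least $cn^{-1-a\gamma}\|v\|_1\gtrsim n^{-a\gamma}$.

$\bullet$ Case 2: $\gamma=1+1/(2a)$, that is, $a\beta=1/2$. Let $\mathcal D$ consist of all powers of two in $[\sqrt n,n]$. For $d\in\mathcal D$, identify $\R^n$ with the $d\times(n/d)$ matrices. Let $S_d$ be the set of sign matrices of rank one, so that $|S_d|\leq2^{d+n/d}\leq4^d$. Let $v^{(1)},\ldots,v^{(d)}$ be the rows of $v$, and let $\zeta$ be uniform on $\{\pm1\}^{n/d}$. The Khintchine and Cauchy--Schwarz inequalities give
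\[
\max_{\rho\in S_d}\langle\rho,v\rangle\geq\E\sum_{j=1}^d|\langle\zeta,v^{(j)}\rangle|\gtrsim\sum_{j=1}^d\|v^{(j)}\|_2\geq\sqrt{d/n}\,\|v\|_1\gtrsim\sqrt{dn}.
\]
By Lemma \ref{lem:query}, the error is at least $cn^{-a-1/2}|\mathcal D|\gtrsim n^{-a-1/2}\log n$.

$\bullet$ Case 3: $\gamma>1+1/(2a)$. Let $P,Q\in\{\pm1\}^n$ be the Rudin--Shapiro sequences \cite{rudin}. Their Fourier transforms satisfy $|\widehat P|^2+|\widehat Q|^2=2n$ everywhere. The function
\begin{equation}\label{eq:rudin}
f(z)=(4n)^{-1-a}\sum_{j=1}^n(P_jz_{n+j}+Q_jz_{3n+j})
\end{equation}
belongs to $\cH$. For a prefix $u$ followed by zeros, let $Tu\in\R^{4n}$ list the target values at the times $n<t\leq5n$. Up to the scalar factor, $Tu$ consists of the convolutions $P*u$ and $Q*u$ in disjoint positions, together with zeros. Parseval's identity gives
\begin{equation}\label{eq:isometry}
\|Tv\|_2^2=2n(4n)^{-2-2a}\|v\|_2^2\qquad\text{for all }v\in\R^n.
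\end{equation}
Hence some entry of $Tu-Tu'$ has absolute value at least $cn^{-a-1/2}$. The outputs of $\cN$ on the two inputs agree after time $n$, so $\err(f,\cN)\gtrsim n^{-a-1/2}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:restricted} and \ref{thm:risk}}\label{sec:other}

For linear recurrences we need a small set of questions that no subspace of low dimension can answer. The following lemma is proved in Appendix \ref{app:rigid} by the counting method of Alon, Frankl and R\"odl \cite{afr}.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $C_2$ such that, if $n\geq C_2m$, some set $S\subseteq\{\pm1\}^n$ with $|S|\leq n$ has the following property. For every subspace $V\subseteq\R^n$ of dimension at most $m$, there are $\rho\in S$ and $u\in V^\perp\cap[-1,1]^n$ with $\langle\rho,u\rangle\geq n/4$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:restricted}]
The upper bounds are attained by a window.

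(i) Let $n$ be the least power of two with $n\geq C_2m$, and let $d$ be the least power of two with $4^d\geq n$. Then $d\asymp\log n$. Take the target of Lemma \ref{lem:query} with $\mathcal D=\{d\}$ and with $S_d=S$ from Lemma \ref{lem:rigid}. For $\cN\in\mathsf{Lin}(m)$, the state $s[n]$ is an affine function of the prefix. Let $V$ be the row space of its linear part. The vector $u$ of Lemma \ref{lem:rigid} leads to the same state as $u'=0$. Hence $\err(f,\cN)\gtrsim n^{-a}d^{-a\beta}$.

(ii) Let $n$ be the power of two in $[8m,16m)$. The prefixes $u,u'$ of Lemma \ref{lem:collision} depend only on the fixed recurrence, so the target may depend on them. Choose a sign vector $\rho$ with $\langle\rho,u-u'\rangle=\|u-u'\|_1$. Lemma \ref{lem:query} with $\mathcal D=\{1\}$ and $S_1=\{\rho\}$ gives an error $\gtrsim n^{-a}$ for every readout.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
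The upper bounds follow from the uniform ones. For the lower bounds, let $n$ be the power of two in $[8m,16m)$.

$\bullet$ The bound $m^{-2a\gamma}$. Let $H$ be a Hadamard matrix of order $4^n$, and set
\begin{equation}\label{eq:table}
f=c\,\delta_n^\gamma\sum_{j,j'=1}^{4^n}H_{jj'}\,\chi_{n,j}\,\chi_{2n,j'}.
\end{equation}
Near any point at most one term is nonzero. So \eqref{eq:bump} gives $|\partial_\bn f|\leq Cc\,w_\bn\delta_n^{\gamma-|\bn|}$ for $|\bn|\leq r+1$. Since $\min\{\delta^\omega,\delta^{\omega-1}h\}\leq h^\omega$ for all $\delta,h>0$, we have $f\in\cH$ when $c$ is small.

Choose $j$ and $j'$ independently and uniformly. Let $\Pi$ be the law of the input for which $z[64n]$ equals $c_{n,j}$ on $\Lambda_n$ and $c_{2n,j'}$ on $\Lambda_{2n}$, with all other tokens zero. The target at time $64n$ is $c\,\delta_n^\gamma H_{jj'}$. The output of a system in $\mathsf{Bit}(m)$ depends on $j'$ only through $s[32n]$. As a matrix in $(j,j')$, it therefore has rank at most $2^m$. All singular values of $H$ are equal, so the Eckart--Young theorem shows that the mean squared error is at least
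\[
c^2\delta_n^{2\gamma}(1-2^m4^{-n})\gtrsim n^{-2a\gamma}.
\]

$\bullet$ The bound $m^{-2a-1}$, which is needed only for $\gamma>1$. Take the target \eqref{eq:rudin}, and let the input be a uniform $u\in\{\pm1\}^n$ followed by zeros. The vector $y$ of outputs at the times $n<t\leq5n$ takes at most $2^m$ values. Write its orthogonal projection onto the range of $T$ as $T\hat u$. By \eqref{eq:isometry},
\[
\|Tu-y\|_2^2\geq2n(4n)^{-2-2a}\|u-\hat u\|_2^2.
\]
If $\|u-\hat u\|_2^2\leq n/4$, then $u$ is within Hamming distance $n/4$ of the sign vector of $\hat u$. By \eqref{eq:hamming}, this has probability at most $2^me^{-n/8}\leq2/e$. Hence $\E\|Tu-y\|_2^2\gtrsim n^{-2a}$, and the risk at one of the $4n$ times is $\gtrsim n^{-2a-1}$.

$\bullet$ Windows. Take $f(z)=\sum_{n<\nu\leq2n}w_\nu z_\nu$. Let the first $n$ tokens equal a common random sign, and let the others be zero. At time $2n$ the window contains only zeros. The target is symmetric in distribution and has absolute value $\asymp n^{-a}$, so the risk is $\gtrsim n^{-2a}$.
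\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have found the exact order of the state that a recurrent model needs for H\"older functions with polynomially fading memory. Up to Lipschitz smoothness, storing the recent past is optimal. Beyond it, a trained nonlinear recurrence is polynomially better, and its advantage grows until $\gamma=1+1/(2a)$. The logarithmic gaps in Theorem \ref{thm:restricted}(i) and at the threshold in Theorem \ref{thm:risk} remain open. We also do not know whether a single linear recurrence with input-dependent gates can attain the optimal order, or whether gradient methods find states of this kind.

\appendix
\section{Proofs}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:gradient}}\label{app:gradient}

\begin{proof}
Define $\varphi:[-1,1]^M\to\R^b$ by $\varphi_l=w_i^{-1}\partial_{i+l-1}g$, so that $|v|_i=\sup_z|\langle v,\varphi(z)\rangle|$. Since the weights decrease, each $\varphi_l$ satisfies \eqref{eq:holder} with $r-1$ in place of $r$. Let $T_y$ be the Taylor polynomial of $\varphi$ of order $r-1$ at $y$. Taylor's formula for $\partial_\bn\varphi$ on the segment from $y$ to $z$ gives
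\begin{equation}\label{eq:taylor}
\|\partial_\bn\varphi(z)-\partial_\bn T_y(z)\|_\infty\leq w_\bn\|z-y\|_w^{\beta-|\bn|},\qquad|\bn|\leq r-1.
\end{equation}

For $j\geq0$, put $\ell_{j,\nu}=\min\{1,(\nu/2^j)^{1+a}\}$. Let $Z_j\subseteq[-1,1]^M$ be the product grid whose $\nu$-th factor consists of the midpoints of $\lceil1/\ell_{j,\nu}\rceil$ equal subintervals of $[-1,1]$. For each $z$, choose $y_j=y_j(z)\in Z_j$ with $|z_\nu-y_{j,\nu}|\leq\ell_{j,\nu}$ for all $\nu$. We have
\begin{equation}\label{eq:grid}
\log|Z_j|\leq\sum_{\nu\leq2^j}\log\big(2(2^j/\nu)^{1+a}\big)\lesssim2^j,\qquad
\sum_\nu w_\nu\ell_{j,\nu}\leq(1+1/a)2^{-ja}.
\end{equation}
Let $J=\lfloor\log_2k\rfloor$, and define
\[
\bar p_i(v)=\sup_z|\langle v,T_{y_J(z)}(z)\rangle|.
\]
By \eqref{eq:taylor} and \eqref{eq:grid}, $\|\varphi(z)-T_{y_J}(z)\|_\infty\lesssim k^{-a\beta}$. This proves the second claim.

For the first claim, write $T_{y_J}=\sum_{j=0}^JP_j$, where $P_0=T_{y_0}$ and $P_j=T_{y_j}-T_{y_{j-1}}$ for $j\geq1$. Expanding the polynomial $P_j$ at $y_j$ gives
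\[
P_j(z)=\sum_{q=0}^{r-1}\frac1{q!}\sum_{|\bn|=q}\partial_\bn P_j(y_j)\prod_{l=1}^q(z-y_j)_{\nu_l}.
\]
For $j\geq1$ we have $\partial_\bn P_j(y_j)=\partial_\bn\varphi(y_j)-\partial_\bn T_{y_{j-1}}(y_j)$ and $\|y_j-y_{j-1}\|_w\lesssim2^{-ja}$. Hence \eqref{eq:taylor} yields
\[
\|\partial_\bn P_j(y_j)\|_2\lesssim\sqrt b\,w_\bn2^{-ja(\beta-q)}.
\]
The same bound holds for $j=0$ by \eqref{eq:holder}. This vector depends on $z$ only through at most two grid points, so by \eqref{eq:grid} it takes at most $\exp(C2^j)$ values. For $K$ vectors of Euclidean norm at most one, the expected maximum of their absolute inner products with $\xi$ is at most $\sqrt{2\log(2K)}$. Therefore
\[
\E\sup_z|\langle\xi,P_j(z)\rangle|\lesssim\sqrt b\,2^{j/2}\sum_{q=0}^{r-1}2^{-ja(\beta-q)}\Big(\sum_\nu w_\nu\ell_{j,\nu}\Big)^q\lesssim\sqrt b\,2^{j(1/2-a\beta)}.
\]
Summing over $j\leq J$ gives $\E\,\bar p_i(\xi)\lesssim\sqrt{bk}\,\eta(k)$.
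\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}\label{app:code}

We use two published results. The Gaussian correlation inequality \cite{royen} states that
\[
\mathbb P(\xi\in K\cap K')\geq\mathbb P(\xi\in K)\,\mathbb P(\xi\in K')
\]
for closed symmetric convex sets $K,K'$. The matrix deviation inequality \cite[Theorem 9.1.1]{vershynin} states that, for a matrix $G$ with $k$ rows and independent standard Gaussian entries, and for any bounded set $U$,
\begin{equation}\label{eq:deviation}
\E\sup_{u\in U}\big|\|Gu\|_2-\sqrt k\|u\|_2\big|\leq C_*\,\E\sup_{u\in U}|\langle\xi,u\rangle|,
\end{equation}
where $C_*\geq1$ is an absolute constant.

\begin{proof}
Set $c_0=(8C_*)^{-2}$ and $p=\max_ip_i$. By homogeneity, it suffices to encode the rescaled cube $B=b^{-1/2}[-1,1]^b$ with error $C_0/\sqrt k$. This cube lies in the Euclidean unit ball.

$\bullet$ Step 1: the binary code. Let $K=\{p\leq1\}$. The correlation inequality gives
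\[
\mathbb P(\xi\in K)\geq\prod_i(1-\pi_i)\geq e^{-2\sum_i\pi_i}\geq e^{-k}.
\]
Since $K$ is symmetric, $\mathbb P(\xi\in y+K)\geq e^{-\|y\|_2^2/2}\,\mathbb P(\xi\in K)$ for every $y$. Suppose that points $x_j\in B$ have pairwise $p$-distances greater than $2/\sqrt k$. Then the sets $\sqrt k\,x_j+K$ are disjoint, and each has Gaussian measure at least $e^{-3k/2}$. So there are at most $e^{3k/2}\leq2^{3k}$ such points. A maximal family is a $2/\sqrt k$-net of $B$. We encode $x$ by the index of the first net point within this distance.

$\bullet$ Step 2: a lifted set. Let $U_i$ be the compact symmetric convex set with $p_i(v)=\max_{u\in U_i}\langle u,v\rangle$. In $(\R^b)^{M+1}$, consider the compact symmetric convex set
\[
U=\Big\{\Big(\sum_i\lambda_iu_i,\ \lambda_1u_1,\ldots,\lambda_Mu_M\Big):u_i\in U_i,\ \lambda_i\geq0,\ \sum_i\lambda_i\leq1\Big\}.
\]
With $\bar x=(x,0,\ldots,0)$, we have $p(x)=\max_{u\in U}\langle u,\bar x\rangle$.

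Let $\xi=(\xi_0,\ldots,\xi_M)$ be standard Gaussian in this space. Put $\zeta_i=(\xi_0+\xi_i)/\sqrt2$, which is standard Gaussian in $\R^b$, and let $Y_i$ be the Euclidean distance from $\zeta_i$ to $\{p_i\leq1\}$. The distance function is $1$-Lipschitz, and its gradient vanishes almost everywhere on $\{p_i\leq1\}$. The Gaussian Poincar\'e inequality thus gives $\operatorname{Var}Y_i\leq\pi_i$. By Cauchy--Schwarz, $(\E Y_i)^2\leq\pi_i\E Y_i^2$. Together these give $\E Y_i^2\leq2\pi_i$.

For $u_i\in U_i$ we have $\langle u_i,\zeta_i\rangle\leq1+\|u_i\|_2Y_i$. If $u\in U$ and $\|u\|_2\leq\delta$, then $\sum_i\lambda_i^2\|u_i\|_2^2\leq\delta^2$, and so
\[
\langle u,\xi\rangle=\sqrt2\sum_i\lambda_i\langle u_i,\zeta_i\rangle\leq\sqrt2+\sqrt2\,\delta\Big(\sum_iY_i^2\Big)^{1/2}.
\]
The expectation of the right side is at most $\sqrt2+2\delta\sqrt{c_0k}$.

Take $\delta=4\sqrt2\,C_*/\sqrt k$, and apply \eqref{eq:deviation} to the symmetric set $\{u\in U:\|u\|_2\leq\delta\}$. We obtain a matrix $G$ whose deviation on this set is at most $\delta\sqrt k/2$. If $u\in U$ has norm at least $\delta$, rescaling it to norm $\delta$ shows that $\|Gu\|_2\geq\sqrt k\|u\|_2/2$. Hence
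\begin{equation}\label{eq:lowm}
\|u\|_2\leq\delta+2k^{-1/2}\|Gu\|_2,\qquad u\in U.
\end{equation}

$\bullet$ Step 3: the real code. For $c\in\R^k$, put $\Delta(x,c)=\max_{u\in U}\langle u,\bar x-G^\top c\rangle$. This function is continuous and convex, and the symmetry of $U$ gives $p(x-x')\leq\Delta(x,c)+\Delta(x',c)$. For $x\in B$, the minimax theorem and \eqref{eq:lowm} yield
\[
\min_{\|c\|_2\leq2/\sqrt k}\Delta(x,c)=\max_{u\in U}\big(\langle u,\bar x\rangle-2k^{-1/2}\|Gu\|_2\big)\leq\delta.
\]
Define
\[
Ex=\operatorname*{arg\,min}_{\|c\|_2\leq2/\sqrt k}\big(\Delta(x,c)+\tfrac\delta4\|c\|_2^2\big),\qquad
Dc=\operatorname*{arg\,min}_{x'\in B}\big(\Delta(x',c)+\delta\|x'\|_2^2\big).
\]
Each objective is jointly continuous and is strictly convex on a fixed compact convex set. So the minimizers are unique and depend continuously on the argument. Each penalty lies in $[0,\delta]$. Hence $\Delta(x,Ex)\leq2\delta$ and $\Delta(DEx,Ex)\leq3\delta$, and therefore $p(x-DEx)\leq5\delta$.
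\end{proof}

\subsection{Proof of Lemma \ref{lem:relu}}\label{app:relu}

\begin{proof}
By eventual periodicity, there are a finite set $\Theta\subset\mathbb N_0$ and a map $\theta\mapsto\theta^+$ on $\Theta$ with the following property. If $\theta[0]=0$ and $\theta[t]=\theta[t-1]^+$, then $(F_t,G_t)$ depends only on $\theta[t-1]$. We denote this pair by $(F^{\theta},G^{\theta})$ when $\theta[t-1]=\theta$.

Every state $s[t]$ is the value of one of finitely many continuous functions of at most $N$ tokens. So the states form a bounded set. Let $S$ be a closed ball that contains its $1$-neighborhood. On the compact set
\[
S\times\{\theta'\in\R:\operatorname{dist}(\theta',\Theta)\leq1/3\}\times[-1,1],
\]
consider the continuous map $(s,\theta',x)\mapsto(F^\theta(s,x),\theta^+,G^\theta(s,x))$, where $\theta$ is the element of $\Theta$ nearest to $\theta'$. Shallow ReLU networks are dense in the continuous functions on a compact set \cite{pinkus}. So for any $\delta\in(0,1/3)$ this map is uniformly within $\delta$ of a map $(Vh,Qh)$, where
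\[
h=\sigma\big(U(s,\theta')+Bx+c\big)
\]
and $V$ has $m+1$ rows.

Take the RNN with these $B,c,Q$ and with $A=UV$, which has rank at most $m+1$. Put $(\hat s[t],\hat\theta[t])=Vh[t]$. At $t=0$ this equals $(s[0],\theta[0])$. Fix $\varepsilon'\in(0,1)$. By uniform continuity on compact sets, for small $\delta$ the following holds. Any run of at most $N$ updates from a point of $S$, with an error of at most $\delta$ in each update, ends within $\varepsilon'$ of the exact run from that point.

We show by induction that $|\hat\theta[t]-\theta[t]|\leq\delta$ and $\|\hat s[t]-s[t]\|_2\leq\varepsilon'$. Suppose that this holds before time $t$. Then all arguments used up to time $t$ lie in the compact set above. So the clock bound holds at $t$, and each update up to time $t$ has error at most $\delta$. Compare with the exact run that starts from $\hat s[t_0]$ at time $t_0=\max\{0,t-N\}$. That run ends at $s[t]$, either because $t_0=0$ or by the hypothesis on $N$. This proves the state bound. Finally, the readouts are uniformly continuous on $S\times[-1,1]$, so the outputs differ by at most $\varepsilon$ when $\varepsilon'$ and $\delta$ are small.
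\end{proof}

\subsection{Proof of Lemma \ref{lem:collision}}\label{app:collision}

\begin{proof}
Let $\Phi(u)$ be the state after the prefix $u$. If $\Phi$ takes at most $2^m$ values, one of its fibers contains at least $2^{n-m}>2^ne^{-n/8}$ sign vectors. By \eqref{eq:hamming}, two of them differ in more than $n/4$ places, as required.

Now let $\Phi:[-1,1]^n\to\R^m$ be continuous. For a unit vector $\theta\in\R^{m+1}$, the polynomial $P_\theta(x)=\sum_{j=0}^m\theta_jx^j$ has at most $m$ zeros. Hence the $(m+1)$-st smallest of $|P_\theta(1)|,\ldots,|P_\theta(n)|$ is positive. It is continuous in $\theta$, so it is bounded below by some $\lambda>0$. Let $u(\theta)_i$ be $P_\theta(i)/\lambda$ clipped to $[-1,1]$. The map $u$ is continuous and odd, and at least $n-m$ entries of $u(\theta)$ equal $\pm1$. By the Borsuk--Ulam theorem, $\Phi(u(\theta))=\Phi(-u(\theta))$ for some $\theta$. These two prefixes are at $\ell^1$-distance at least $2(n-m)\geq n/2$.
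\end{proof}

\subsection{Proof of Lemma \ref{lem:query}}\label{app:query}

\begin{proof}
Let $\Lambda=\{32n+1,\ldots,33n\}$, and list $z_\Lambda$ from the oldest token to the newest. Write $S_d=\{\rho_{d,j}\}_j$, and define
\[
f=c\sum_{d\in\mathcal D}f^{[d]},\qquad
f^{[d]}(z)=\delta_n\delta_d^{\beta}\sum_{j\leq|S_d|}\chi_{d,j}(z)\,\frac{\langle\rho_{d,j},z_\Lambda\rangle}{n}.
\]
A derivative of $f^{[d]}$ vanishes unless all its lags lie in $\Lambda_d$, apart from at most one in $\Lambda$. Near any point at most one term of the inner sum is nonzero. We have $1/n\asymp w_\nu/\delta_n$ on $\Lambda$ and $\delta_n\leq\delta_d$. So \eqref{eq:bump} gives
\begin{equation}\label{eq:scale}
|\partial_\bn f^{[d]}|\lesssim w_\bn\,\delta_d^{\gamma-|\bn|},\qquad|\bn|\leq r+1.
\end{equation}
For $|\bn|\leq r$, these bounds are summable over all powers of two $d$. This gives the first condition in \eqref{eq:holder} for small $c$.

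Let $|\bn|=r$ and $h=\|z-z'\|_w$. By \eqref{eq:scale},
\[
|\partial_\bn f(z)-\partial_\bn f(z')|\leq Cc\,w_\bn\sum_{d\in\mathcal D}\min\{\delta_d^\omega,\delta_d^{\omega-1}h\}.
\]
If $\omega<1$, we split the sum at $\delta_d=h$ and find that it is $O(h^\omega)$. The same bound is immediate if $|\mathcal D|=1$. In the remaining case, $\omega=1$ and $r\geq1$. Then a given derivative of order $r+1\geq2$ is nonzero for at most one $f^{[d]}$, since the sets $\Lambda_d$ are disjoint. By \eqref{eq:scale} it is at most $Cc$ times its weight, and the mean value theorem gives the second condition in \eqref{eq:holder}. Thus $f\in\cH$ for a small constant $c$.

For each $d$, choose $j(d)$ to maximize $\langle\rho_{d,j},u-u'\rangle$. Continue both prefixes with the same $32n$ tokens, chosen so that $z[33n]$ equals $c_{d,j(d)}$ on $\Lambda_d$ for every $d\in\mathcal D$. At time $33n$ the two outputs of $\cN$ agree, while the two target values differ by
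\[
c\,n^{-1-a}\sum_{d\in\mathcal D}d^{-a\beta}\langle\rho_{d,j(d)},u-u'\rangle.
\]
The error on one of the two inputs is at least half of this quantity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

\begin{proof}
We use Warren's theorem \cite{warren} in the following form \cite{alon}: $K$ real polynomials of degree at most $q$ in $l\leq K$ variables have at most $(8eqK/l)^l$ sign patterns in $\{-1,0,1\}^K$. The entries of an $n\times n$ matrix of rank at most $m$ are quadratic polynomials in $2mn$ variables. For $n\geq2m$, such matrices therefore have at most $(8en/m)^{2mn}$ sign patterns. This number is less than $e^{n^2/8}$ when $n/m$ exceeds a large absolute constant. By \eqref{eq:hamming}, some matrix in $\{\pm1\}^{n\times n}$ differs from each of these patterns in more than $n^2/4$ entries. Let $S$ be its set of rows.

Suppose that every row were within $\ell^1$-distance $n/4$ of $V$. The approximating vectors would form a matrix of rank at most $m$ whose sign is wrong in at most $n^2/4$ entries, which is impossible. So some $\rho\in S$ has $\ell^1$-distance greater than $n/4$ from $V$. By duality, this distance equals $\max\{\langle\rho,u\rangle:u\in V^\perp,\ \|u\|_\infty\leq1\}$.
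\end{proof}

\begin{thebibliography}{99}
\bibitem{abadie} V. Abadie, C. Hutter and H. B\"olcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
\bibitem{alon} N. Alon. Tools from higher algebra. In \emph{Handbook of Combinatorics}. Elsevier, 1995.
\bibitem{afr} N. Alon, P. Frankl and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.
\bibitem{bentley} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms} 1, 1980. The dyadic schedule in Section \ref{sec:upper} adapts the merging scheme of this paper and of \cite{datar}.
\bibitem{bhattamishra} S. Bhattamishra, M. Hahn, P. Blunsom and V. Kanade. Separations in the representational capabilities of Transformers and recurrent architectures. arXiv:2406.09347, 2024.
\bibitem{boyd} S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.} 32, 1985.
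\bibitem{carl} B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.} 94, 1988.
\bibitem{chatterjee} S. Chatterjee and A. Dembo. Nonlinear large deviations. \emph{Adv. Math.} 299, 2016.
\bibitem{datar} M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.} 31, 2002.
\bibitem{devore} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{grigoryeva} L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. \emph{Neural Networks} 108, 2018.
\bibitem{huang} L. Huang, L. Pang and C. Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.
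\bibitem{jwy} Y. Jiao, Y. Wang and B. Yan. Approximation bounds for recurrent neural networks with application to regression. arXiv:2409.05577, 2024.
\bibitem{kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{kolmogorov} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{ledoux} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{li} Z. Li, J. Han, W. E and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. In \emph{ICLR}, 2021.
\bibitem{lu} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{mastrogiuseppe} F. Mastrogiuseppe and S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. \emph{Neuron} 99, 2018.
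\bibitem{pajor} A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{pan} Y. Pan, C. Hutter and H. B\"olcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250, 2024.
\bibitem{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.
\bibitem{royen} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 2014.
\bibitem{rudin} W. Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 1959.
\bibitem{song} Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
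\bibitem{wang} S. Wang, Z. Li and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. In \emph{ICLR}, 2024.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{wen} K. Wen, X. Dang and K. Lyu. RNNs are not Transformers (yet): The key bottleneck on in-context retrieval. arXiv:2402.18510, 2024.
\bibitem{yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\end{thebibliography}

\end{document}
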